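# A note on the choice of the stochastic basis in linearized discontinuous control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical value $V$ of a stochastic control problem is defined on a prescribed filtered probability space, whereas its linear programming value $\Lambda$ is not. We ask whether the space can be chosen so that the two problems agree for all costs. For uniformly elliptic systems with bounded Lipschitz coefficients and a compact control set $U$, a separable space carries optimal controls for all regular costs if and only if the volatility is uncontrolled. If, moreover, $U$ has at most countably many connected components, a separable space gives $V=\Lambda$ for all bounded Borel costs if and only if the set of available volatility matrices is countable at almost every point. When this fails, $V$ violates the dynamic programming principle on some separable space. Finally, for one degenerate convex system with a lower semicontinuous terminal cost, a suitable (in general nonseparable) space makes $V$ equal to any prescribed $[0,1]$-valued function along a segment.

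**Keywords:** occupational measures; stochastic control; filtrations; dynamic programming principles.

**AMS MSC 2020:** 93E20; 49L20; 60H10.

## 1 Introduction

The linear programming approach replaces the occupational measures $\Gamma$ of a controlled diffusion by a set $\Theta$ described by linear constraints (see [4], [10]). Goreac and Serea [11] show that $\Theta$ is the closed convex hull of $\Gamma$ and derive dynamic programming principles for the linearized value $\Lambda$. Their controls live on an arbitrary but fixed stochastic basis. The classical value $V$ equals $\Lambda$ for upper semicontinuous costs. For lower semicontinuous (l.s.c.) costs, they identify $\Lambda$, under convexity, only with the weak value, in which the basis may vary. This suggests a question: *can the basis be chosen once and for all so that linearization loses nothing, and what happens to $V$ otherwise?*

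Two extreme cases have been studied. On the Brownian filtration, the equations of Tsirelson [19] and Barlow [1] lead to problems without optimal controls (cf. [2] and [23], chapter 9). Strong and weak values nevertheless agree under regularity assumptions on the cost [7] and in some singular problems [5], and dynamic programming holds for Borel costs [7]. At the other extreme, the saturated spaces of Hoover and Keisler [13] carry solutions of large classes of weakly solvable equations, but they are not separable. Keisler and Sun [15] show that saturation is necessary in certain static problems. We know of no result deciding whether a well-chosen separable filtration suffices for a given control system. No single counterexample can decide this, since any countable family of weak solutions fits on one separable basis.

For uniformly elliptic systems, the answer depends on how many volatility matrices are available. With one, optimal controls exist on every basis, which is essentially classical. With a countable family, $V=\Lambda$ on every basis for all bounded Borel costs (section 2.2). However, two volatilities already destroy the existence of optimal controls on *every* separable basis (section 3.2). Uncountably many, on a set of positive measure, produce a gap between $V$ and $\Lambda$ on every separable basis (section 3.3). In both cases, a basis that removes the obstruction must have weight at least the continuum, and this weight suffices. Section 4 draws the consequences for dynamic programming. It also shows that, without ellipticity, $V$ can be an arbitrary function along a segment, even for convex dynamics.

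## 2 Linear formulations on a prescribed stochastic basis

Fix $T>0$ and a compact metric space $U$. A *basis* is a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual assumptions, together with a $d$-dimensional $\mathbb F$-Brownian motion $W$. Its *weight* $\mathfrak w$ is the least cardinality of a dense subset of $L^2(\mathcal F_T)$. The basis is *separable* if $\mathfrak w=\aleph_0$. This covers every filtration on a completed standard Borel probability space. We write $\mathfrak c$ for the cardinality of the continuum, and "countable" includes finite.

The set $\mathcal U$ of admissible controls consists of the $\mathbb F$-progressive $U$-valued processes. For $t<T$, the trajectory $X=X^{t,x,u}$ solves

$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\mathbb R^N. \tag{2.1}$$

As in [11], we always assume that $b$ and $\sigma$ are bounded and uniformly continuous, and that they are Lipschitz in $x$ and Hölder in $t$, uniformly in $u$. For bounded Borel costs $f,g$, set

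$$J(t,x,u)=\mathbb E\Big[\int_t^Tf(s,X_s,u_s)\,ds+g(X_T)\Big],\qquad V(t,x)=\inf_{u\in\mathcal U}J(t,x,u).$$

Costs are called *regular* if they are bounded, uniformly continuous, and Lipschitz in $(t,x)$ uniformly in $u$.

Let $\mathcal L^u=\partial_t+\langle b,D\rangle+\frac12\mathrm{Tr}(\sigma\sigma^*D^2)$. The set $\Theta(t,T,x)$ consists of the pairs of probability measures $\gamma^1$ on $[t,T]\times\mathbb R^N\times U$ and $\gamma^2$ on $\mathbb R^N$ such that

$$\int\phi(T,\cdot)\,d\gamma^2=\phi(t,x)+(T-t)\int\mathcal L^u\phi\,d\gamma^1\quad\text{for all }\phi\in C_b^{1,2}.$$

The linearized value is

$$\Lambda(t,x)=\inf_{\gamma\in\Theta(t,T,x)}J(\gamma),\qquad J(\gamma)=(T-t)\int f\,d\gamma^1+\int g\,d\gamma^2 .$$

It does not depend on the basis. Each control defines a pair $\gamma$, where $\gamma^1$ is the law of $(s,X_s,u_s)$ for $s$ uniform in $[t,T]$ and $\gamma^2$ is the law of $X_T$. These pairs form $\Gamma(t,T,x)$. Itô's formula gives $\Gamma\subset\Theta$, so $\Lambda\le V$.

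### 2.1 Uniformly elliptic systems

When explicitly stated, we assume

$$\sigma\sigma^*\ge\delta I\quad\text{for some }\delta>0. \tag{E}$$

Under (E), we use the following known results.

- Krylov's estimate bounds the expected integral of $|\phi(s,X_s)|$, up to the exit from a ball, by $C\|\phi\|_{L^{N+1}}$, uniformly over controls. Itô's formula holds for $W^{1,2}_p$ functions, $p\ge N+1$. Every Borel feedback $u_s=\alpha(s,X_s)$ admits a weak solution. See [16], chapter 2.
- If $\sigma(s,y,\alpha(s,y))\equiv\sigma(s,y,a)$ for a fixed $a\in U$, the feedback equation has a strong solution ([21], [12]).
- Under a constant control, $X$ has a strictly positive transition density ([9], chapters 1 and 2).
- Every $\gamma\in\Theta(t,T,x)$ disintegrates as $(T-t)\gamma^1=ds\,\mu_s(dy)\,\pi(s,y,du)$. By the superposition principle ([18], theorem 2.5), some Itô process starting from $(t,x)$, with generator $\int\mathcal L^u\pi(s,y,du)$, has law $\mu_s$ at a.e. time $s$ and law $\gamma^2$ at time $T$.

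The next statement is a verification argument of a standard type (compare [6]). We allow $\mathcal F_t$-measurable initial data $\xi$ and write $\tau_R=T\wedge\inf\{s\ge t:|X_s|\ge R\}$.

**Proposition 2.1.** *Assume (E), and let $f,g$ be bounded and l.s.c. Then $\Lambda$ is continuous on $[0,T)\times\mathbb R^N$. There are a Borel feedback $\alpha$, a nonnegative Borel function $\Xi\in L^{N+1}_{loc}([0,T)\times\mathbb R^N)$ and a constant $C$ such that, on every basis, for all $t\le t'<T$, $\xi$, $u$ and $R$,*

$$\mathbb E\Lambda(t,\xi)\le\mathbb E\Big[\int_t^{t'}f\,ds+\Lambda(t',X_{t'})\Big]\le J(t,\xi,u), \tag{2.2}$$

$$J(t,\xi,u)\le\mathbb E\Lambda(t,\xi)+\mathbb E\int_t^{\tau_R}\Xi(s,X_s)1_{\{u_s\ne\alpha(s,X_s)\}}\,ds+C\,\mathbb P(\tau_R<T). \tag{2.3}$$

*Proof.* Consider the equation

$$\min_{u\in U}\{\mathcal L^uv+f(\cdot,\cdot,u)\}=0\quad\text{a.e.} \tag{2.4}$$

Its nonlinearity differs by at most $C(1+|Dv|)$ from $\min_u\frac12\mathrm{Tr}(\sigma\sigma^*D^2v)$, which is concave and has uniformly continuous coefficients. Thus theorem 1.9, lemma 3.4 and theorem 2.3 of [17] apply to $-v$. With $p=N+3$, they give respectively:

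(a) On a cylinder $[0,T)\times B$, where $B$ is a ball, (2.4) has a $W^{1,2}_p$ solution for any smooth terminal and lateral data.

(b) On compact subsets of the cylinder, the $W^{1,2}_p$ norm of a solution is at most $C(1+\sup|v|)$.

(c) The difference $w$ of two solutions, which solves a linear equation with measurable coefficients, satisfies $\int(|Dw|^\beta+|D^2w|^\beta)\le C\sup|w|^\beta$ on compact subsets, for some $\beta>0$.

The minimum in (2.4) is attained by a Borel feedback ([3], proposition 7.33).

Choose uniformly bounded, smooth, Lipschitz functions $g_n\uparrow g$. Let $v_n$ solve (2.4) on $[0,T)\times B(0,n)$ with data $g_n$. Along a weak solution for a minimizing feedback,

$$v_n(t,x)=\mathbb E\Big[\int_t^{\tau_n}f\,ds+g_n(X_{\tau_n})\Big].$$

Hence the $v_n$ are uniformly bounded, and $v_n(t,x)\ge g_k(x)-C_k\sqrt{T-t}$ for $n\ge k$. By (b), a subsequence converges locally uniformly to a bounded continuous $v\in W^{1,2}_{p,loc}([0,T)\times\mathbb R^N)$. By (b) and (c), the space derivatives converge in $L^1_{loc}$, so $v$ solves (2.4). Moreover,

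$$\liminf_{(s,y)\to(T,x)}v(s,y)\ge g(x). \tag{2.5}$$

Apply Itô's formula to $v_n$ up to $\tau_n$, along an admissible trajectory or along the process representing $\gamma\in\Theta(t,T,x)$. Letting $n\to\infty$, we obtain $\mathbb Ev(t,\xi)\le J(t,\xi,u)$ and $v\le\Lambda$. The former, used at time $t'$, gives the second inequality of (2.2) with $v$ in place of $\Lambda$. The first follows from Itô's formula for $v$ and localization.

Let $\alpha$ attain the minimum in (2.4), and let $\Xi=C(1+|Dv|+|D^2v|)$ with $C$ large. Outside a null set, $\mathcal L^uv+f\le\Xi\,1_{\{u\ne\alpha\}}$ for all $u$. Apply Itô's formula up to $s\wedge\tau_R$ and let $s\uparrow T$. Fatou's lemma and (2.5) give (2.3) with $v$ in place of $\Lambda$. Using a weak solution for $\alpha$ and letting $R\to\infty$, we get $\Lambda\le v$. Thus $v=\Lambda$. $\square$

### 2.2 Countably many volatilities

Consider the condition

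$$\text{there are }a_1,a_2,\ldots\in U\text{ such that }\sigma(s,y,U)=\{\sigma(s,y,a_j):j\ge1\}\text{ for a.e. }(s,y). \tag{C}$$

It places no restriction on the drift.

**Theorem 2.2.** *Assume (E).*

1. *If (C) holds, then $V=\Lambda$ on every basis, for all bounded Borel costs.*
2. *If $\sigma$ does not depend on $u$, then on every basis, for all bounded l.s.c. costs and all $(t,x)$, some $u\in\mathcal U$ satisfies $J(t,x,u)=\Lambda(t,x)$.*
3. *For any $\sigma$, both conclusions hold on some basis of weight at most $\mathfrak c$.*

**Remark 2.3.** Assertion 2 is the usual consequence of Veretennikov's theorem. Assertion 3 uses the Yamada–Watanabe construction [22], in the spirit of [13]. We include them to show that the results of section 3 are sharp.

*Proof.* First, equality for l.s.c. costs implies equality for Borel costs. Indeed, given $\gamma\in\Theta(t,T,x)$ and $\varepsilon>0$, the Vitali–Carathéodory theorem provides bounded l.s.c. $\tilde f\ge f$ and $\tilde g\ge g$ with $\tilde J(\gamma)\le J(\gamma)+\varepsilon$. Then $V\le\tilde V=\tilde\Lambda\le J(\gamma)+\varepsilon$ at $(t,x)$. So let $f,g$ be l.s.c., and take $\alpha,\Xi$ from proposition 2.1.

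1\. Fix $(t,x)$ and $\varepsilon>0$. Choose $R$ with $\mathbb P(\tau_R<T)\le\varepsilon$ for all controls. The Borel sets

$$E_j=\{(s,y):\sigma(s,y,\alpha(s,y))=\sigma(s,y,a_j)\}$$

cover almost every point. Let $\alpha_j$ equal $\alpha$ on $E_j$ and $a_j$ elsewhere. Its volatility is $\sigma(\cdot,\cdot,a_j)$, so the feedback $\alpha_j$ can be implemented on every basis.

Take $t=t_0<t_1<\cdots\uparrow T$ and set $Q_k=[t_k,t_{k+1}]\times\overline B(0,R)$. For each $k$, inner regularity gives finitely many disjoint compact sets $K_{k,j}\subset E_j\cap Q_k$, with union $K_k$, such that $\Xi$ is bounded on $K_k$ and

$$\|\Xi1_{Q_k\setminus K_k}\|_{L^{N+1}}\le\varepsilon2^{-k}.$$

Let $2\rho_k>0$ be smaller than their mutual distances. Subdivide $[t_k,t_{k+1}]$ with mesh $\ell_k\le1$. At each mesh point $r$, choose the first $j$ for which $K_{k,j}$ is nearest to $(r,X_r)$, and use $\alpha_j$ until the next mesh point. This defines an admissible control on $[t,T)$.

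Let $r$ be the mesh point preceding $s$. If $(s,X_s)\in K_k$ and $|(s,X_s)-(r,X_r)|<\rho_k$, then $u_s=\alpha(s,X_s)$. By the estimates of Krylov and Chebyshev, the integral term in (2.3) is therefore at most

$$C\sum_k\Big(\varepsilon2^{-k}+\ell_k\rho_k^{-2}\sup_{K_k}\Xi\Big).$$

Here $C$ may be taken independent of $R$, by the whole-space form of Krylov's estimate ([16], section 2.3). Choosing the $\ell_k$ small gives $V(t,x)\le\Lambda(t,x)+C\varepsilon$.

2\. The feedback $\alpha$ itself can be implemented. Let $R\to\infty$ in (2.3).

3\. There are at most $\mathfrak c$ triples $j=(\alpha,t,x)$ with $\alpha$ a Borel feedback. For each, choose a weak solution and let $q_j(w,\cdot)$ be the conditional law of $X$ given $W=w$. On the product of path spaces, let $W$ have Wiener law and, given $W=w$, let the coordinates $X^j$ be independent with laws $q_j(w,\cdot)$.

If an event $E$ depends on the path up to time $s$, then $q_j(W,E)$ is a.s. $\mathcal F^W_s$-measurable. Hence $W$ is a Brownian motion for the usual augmentation of the filtration generated by all coordinates. Each $X^j$ solves its feedback equation, so we conclude as in 2. The product $\sigma$-field has cardinality $\mathfrak c$, which bounds the weight. $\square$

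## 3 Controlled volatility on separable bases

We shall construct $\mathfrak c$ feedback constraints such that trajectories obeying different constraints stay far apart in $L^2$, however they are coupled. The idea that a rough volatility drives solutions apart goes back to Barlow [1]. Bounds valid for all couplings in a common filtration were used by Tsirelson [20]. Here the roughness comes from colourings that change rapidly in time. This allows us to work inside any given system and to handle constraints that are obeyed only part of the time.

### 3.1 Two estimates and a colouring

Let $X,X'$ be trajectories on the same basis, with arbitrary controls and initial data. Extend them as constants before their starting times. Put $\bar X=X-X'$, and let $\bar\sigma_s$ be the difference of their volatility matrices. Let $\Omega_m$ be the event that both paths are $\frac13$-Hölder on $[0,T]$ with constant $m$.

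**Lemma 3.1.** *There is a constant $C$, depending only on the system and $T$, such that for all $m\ge1$ and $r>0$,*

$$\mathbb P(\Omega_m^c)\le C/m,\qquad\mathbb E\int_0^T1_{\{|\bar X_s|\le r\}}|\bar\sigma_s|^2\,ds\le Cr. \tag{3.1}$$

*Proof.* The first bound follows from Kolmogorov's criterion. For the second, take a convex $\psi\in C^2(\mathbb R)$ with $|\psi'|\le2r$ and $\psi''\ge1$ on $[-r,r]$. Itô's formula for the $i$-th coordinate gives

$$\tfrac12\mathbb E\int_0^T\psi''(\bar X^i_s)|\bar\sigma^i_s|^2\,ds\le2r\big(\mathbb E|\bar X_T-\bar X_0|+2T\|b\|_\infty\big).$$

Sum over $i$. $\square$

Let $B$ be an open ball, $I$ a time interval, $S$ a finite set and $\rho>0$. Tile $\mathbb R^N$ by half-open cubes of side $\rho$, and let $\mathcal Q$ be the finite family of cubes whose closures meet $B$. Cut $I$ into equal subintervals, one for each map $c:\mathcal Q\to S$. The *$(S,\rho)$-colouring* of $I\times B$ is defined by $h(s,y)=c(Q)$ when $s$ lies in the subinterval of $c$ and $y\in Q$. Say that a path *touches* a cube if it meets its closure. The following facts are immediate.

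- **(P1)** If $s$ is uniform in $I$, the colours of the cubes are independent and uniform in $S$.
- **(P2)** A path whose range has diameter less than $\rho$ touches at most $2^N$ cubes.
- **(P3)** If two such paths are at some time more than $(2+\sqrt N)\rho$ apart, they touch no common cube.

We also use a counting principle. If $\nu$ is a finite Borel measure on $[0,T]$, then $L^2(\nu\otimes\mathbb P;\mathbb R^k)$ has a dense subset of cardinality at most $\mathfrak w$. So *a family in this space whose mutual distances are bounded below by a positive constant has at most $\mathfrak w$ elements.*

### 3.2 Two volatilities

The next theorem does not require (E).

**Theorem 3.2.** *Suppose that $\sigma(t_*,x_*,a_0)\ne\sigma(t_*,x_*,a_1)$, where $t_*\in[0,T)$. Let $d_i:U\to[0,\infty)$ be continuous and vanish exactly at $a_i$. For every basis of weight less than $\mathfrak c$, there are nonnegative $\phi_0,\phi_1\in C_c^\infty(\mathbb R^{N+1})$ such that the costs*

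$$f(s,y,u)=\phi_0(s,y)d_0(u)+\phi_1(s,y)d_1(u),\qquad g=0,$$

*satisfy $V\equiv0$, while $J(t_*,x_*,u)>0$ for every $u\in\mathcal U$.*

**Remark 3.3.** Take $dX=\sqrt u\,dW$, $U=[1,2]$, $d_0=u-1$ and $d_1=2-u$. The set $\{(\sigma\sigma^*,b,f):u\in U\}$ is then a segment. Thus the usual convexity assumption does not restore existence on any separable basis, even in dimension one with smooth data.

*Proof. Step 1: the costs.* Choose $\eta>0$ and $\lambda\in(0,T-t_*)$ such that, with $B=B(x_*,2\lambda)$,

$$|\sigma(s,y,a_0)-\sigma(s,y',a_1)|\ge\eta\quad\text{for }s\in[t_*,t_*+\lambda],\ y,y'\in B.$$

Set $\ell_n=\lambda512^{-n}$, $r_n=4^{-n}$ and $\rho_n=r_{n+1}/(2+\sqrt N)$.

Call $[t_*,t_*+\lambda]$ the block of generation $0$. Cut each block of generation $n-1$ into $512$ equal pieces. Starting from the left, these are alternately the closed *blocks* and the open *gaps* of generation $n$. Each block of generation $n\ge1$ is followed by a gap of the same length $\ell_n$, and all gaps are disjoint. Let $\nu$ be the Cantor measure giving mass $256^{-n}=2^n\ell_n/\lambda$ to each block of generation $n$.

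For each gap $I$ of generation $n$, let $h_n$ be the $(\mathbb Z/2\mathbb Z,\rho_n)$-colouring of $I\times B$. For $\theta\in\{0,1\}^{\mathbb N}$ and $i\in\{0,1\}$, let $O_i^\theta$ be the interior of $\bigcup_n\{h_n+\theta_n=i\}$. These are two disjoint bounded open sets. Choose smooth $\phi_i^\theta\ge0$, positive exactly on $O_i^\theta$, and let $f^\theta$ be the resulting cost.

At every $(s,y)$, the function $f^\theta$ vanishes for $u=a_0$ or for $u=a_1$. Update such a choice on a time grid of mesh $\ell$. Since $f^\theta$ is Lipschitz in $(s,y)$, the cost is $O(\sqrt\ell)$. Thus $V\equiv0$.

Call $\theta$ *realized* if some control has zero cost from $(t_*,x_*)$. Such a control satisfies $u_s=a_i$ whenever $(s,X_s)\in O_i^\theta$, up to a $ds\otimes\mathbb P$-null set.

*Step 2: separation.* Let $\theta,\theta'$ differ at infinitely many places and be realized by $(X,u)$ and $(X',u')$. Take $m$ so large that $n(2\ell_n)^{1/3}<\rho_n$ and $2r_n<\lambda$ for all $n\ge m$. We claim that

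$$(\nu\otimes\mathbb P)\big(|X_\tau-x_*|<\lambda,\ |\bar X_\tau|\le r_m\big)\le C/m, \tag{3.2}$$

where $\tau$ is the time variable and $C$ does not depend on $\theta,\theta',m$.

Pick $k\ge m$ with $\theta_k\ne\theta_k'$. Intersect the set in (3.2) with $\operatorname{supp}\nu\times\Omega_m$. Split the result into sets $E_m,\dots,E_k$, where $r_{n+1}<|\bar X_\tau|\le r_n$ on $E_n$ for $n<k$, and $|\bar X_\tau|\le r_k$ on $E_k$.

Let $(\tau,\omega)\in E_n$, and let $I$ be the gap following the block of generation $n$ that contains $\tau$. On $[\tau,\sup I]$, both paths have ranges of diameter less than $\rho_n$. They stay in $B$, and $|\bar X|\le2r_n$.

Prescribe the colour $\theta_n$ for the cubes touched by $X$, and the colour $1+\theta_n'$ for those touched by $X'$. This is consistent. For $n<k$, the two families are disjoint by (P3). For $n=k$, the two prescribed colours coincide. By (P1) and (P2), the prescription holds during a fraction at least $2^{-2^{N+1}}$ of $I$. At almost all of these times, $(s,X_s)\in O_0^\theta$ and $(s,X_s')\in O_1^{\theta'}$, so $|\bar\sigma_s|\ge\eta$. Hence, outside a $\mathbb P$-null set,

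$$\int_I1_{\{|\bar X_s|\le2r_n\}}|\bar\sigma_s|^2\,ds\ge2^{-2^{N+1}}\eta^2\ell_n .$$

Summing over the blocks of generation $n$ and using (3.1), we obtain

$$(\nu\otimes\mathbb P)(E_n)\le C2^n\,\mathbb E\int_0^T1_{\{|\bar X_s|\le2r_n\}}|\bar\sigma_s|^2\,ds\le C2^{-n}.$$

Summing over $n$ and adding $\mathbb P(\Omega_m^c)$ proves (3.2).

*Step 3: counting.* The measure $\nu$ charges every neighbourhood of $t_*$. So $(\nu\otimes\mathbb P)(|X_\tau-x_*|<\lambda)\ge\varepsilon$ for some $\varepsilon>0$ independent of the control. Fix $m$ as above with $C/m\le\varepsilon/2$. Then (3.2) gives

$$\|X-X'\|^2_{L^2(\nu\otimes\mathbb P)}\ge r_m^2\varepsilon/2.$$

There is a family of $\mathfrak c$ sequences any two of which differ infinitely often: repeat each digit of an arbitrary sequence infinitely many times, in a fixed pattern. At most $\mathfrak w<\mathfrak c$ members of this family are realized. Any other member gives the required cost. $\square$

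Theorems 2.2 and 3.2 yield the following.

**Corollary 3.4.** *Under (E), the following are equivalent.*

1. *On $[0,T]\times\mathbb R^N$, the volatility $\sigma$ does not depend on $u$.*
2. *Every basis carries optimal controls for all bounded l.s.c. costs and all initial data.*
3. *Some separable basis carries optimal controls for all regular costs and all initial data.*

*If these fail, the least weight of a basis carrying optimal controls for all regular costs and all initial data is exactly $\mathfrak c$.*

### 3.3 Uncountably many volatilities

We now assume that

$$\mathcal Z=\{z\in(0,T)\times\mathbb R^N:\sigma(z,U)\text{ is uncountable}\}\ \text{ is not Lebesgue null.} \tag{U}$$

**Theorem 3.5.** *Assume (E) and (U). For every basis of weight less than $\mathfrak c$, there are $t_1\in(0,T)$ and a compact set $F\subset(t_1,T)\times\mathbb R^N\times U$ such that the l.s.c. costs $f=-1_F$, $g=0$ satisfy*

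$$V\equiv0,\qquad\Lambda(t,x)<0\quad\text{for all }t\le t_1,\ x\in\mathbb R^N.$$

**Remark 3.6.** The set $F$ is null for the occupational measure of every admissible control, from every initial point, but it is charged by elements of $\Theta$. In particular, the identity $\Theta=\overline{\mathrm{co}}\,\Gamma$ of [11] becomes false if the closure is taken for setwise convergence.

*Proof. Step 1: a Cantor family of controls.* Let $S_n=\{1,\dots,2^n\}$ and $\mathcal C=\{0,1\}^{\mathbb N}\times\prod_{n\ge1}S_n$. This is a Cantor space, whose points we write $e=(\theta,e_1,e_2,\dots)$.

Consider the pairs $(z,k)$ with $z\in(0,T)\times\mathbb R^N$ and $k\in C(\mathcal C;U)$ such that $e\mapsto\sigma(z,k(e))$ is injective. They form a $G_\delta$ set, because separating all points at distance at least $1/j$ is an open condition. The projection of this set is $\mathcal Z$. Indeed, for $z\in\mathcal Z$, the range of a Borel right inverse of $\sigma(z,\cdot)$ is an uncountable Borel set. It therefore contains a copy of $\mathcal C$, on which $\sigma(z,\cdot)$ is injective.

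The Jankov–von Neumann selection theorem and Lusin's theorem (see [14]) now give a compact $K\subset\mathcal Z$ of positive measure and a continuous map $\kappa:K\times\mathcal C\to U$ such that

$$\Sigma(z,e)=\sigma(z,\kappa(z,e))$$

is injective in $e$ for each $z\in K$. Choose $t_1>0$ and a ball $B$ with $K\subset(t_1,T)\times B$.

*Step 2: the feedbacks.* By compactness,

$$2\eta_n=\min\{|\Sigma(z,e)-\Sigma(z,e')|:z\in K,\ e_n\ne e_n'\}>0 .$$

Choose a strictly decreasing sequence $0<r_n\le2^{-n}\min(1,\eta_n^2)$ such that $|\Sigma(z,e)-\Sigma(z',e)|\le\eta_n$ whenever $|z-z'|\le r_n$. Put $\rho_n=r_{n+1}/(2+\sqrt N)$.

Divide $[0,T]$ into intervals of equal length $\ell_n$, with $n\ell_n^{1/3}<\rho_n$. On each such interval $I$, let $h_n$ be the $(S_n,\rho_n)$-colouring of $I\times B$. Define Borel maps

$$\alpha_\theta(z)=\kappa\big(z,(\theta,h_1(z),h_2(z),\dots)\big),\qquad z\in K .$$

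For a parameter $\theta$ and a trajectory $X=X^{t,x,u}$, let

$$A=\{(s,\omega):s\ge t,\ (s,X_s)\in K,\ u_s=\alpha_\theta(s,X_s)\}.$$

Write $\mathbf m=ds\otimes\mathbb P$.

*Step 3: separation.* Let $A'$ correspond to another trajectory $X'$ and a parameter $\theta'\ne\theta$. We claim that, for all $m\geq1$,

$$\mathbf m\big(A\cap A'\cap\{|\bar X|\le r_m\}\big)\le C/m. \tag{3.3}$$

On $A\cap A'\cap\{\bar X=0\}$, injectivity gives $\bar\sigma\ne0$. Letting $r\downarrow0$ in (3.1) shows that this set is null.

For $n\ge m$, let $E_n$ be the part of $A\cap A'$ where $\omega\in\Omega_m$ and $r_{n+1}<|\bar X_s|\le r_n$. We split it in two.

- Where $h_n(s,X_s)\ne h_n(s,X_s')$, we have $|\bar\sigma_s|\ge\eta_n$. By (3.1), this part has measure at most $Cr_n/\eta_n^2\le C2^{-n}$.
- For the remaining part, fix $\omega$ and an interval $I$ of the $n$-th subdivision that meets the $\omega$-section of $E_n$. By (P2) and (P3), on $I$ the paths touch two disjoint families of at most $2^N$ cubes. By (P1), these families share a colour during a fraction at most $4^N2^{-n}$ of $I$. So this part has measure at most $T4^N2^{-n}$.

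Summing over $n\ge m$ and adding $T\,\mathbb P(\Omega_m^c)$ gives (3.3).

*Step 4: counting.* Fix $\varepsilon>0$, and choose $m$ with $C/m\le\varepsilon/2$. For each $\theta$ admitting a trajectory with $\mathbf m(A)\ge\varepsilon$, choose one and set

$$Y=1_A\cdot(1,X)\in L^2(\mathbf m;\mathbb R^{1+N}).$$

For two such parameters, $|Y-Y'|\ge1$ on $A\setminus A'$, and $|Y-Y'|=|\bar X|$ on $A\cap A'$. By (3.3), $\|Y-Y'\|^2\ge r_m^2\varepsilon/2$. So there are at most $\mathfrak w$ such parameters. Taking $\varepsilon=1/j$ for $j\ge1$, and using $\aleph_0\cdot\mathfrak w=\mathfrak w<\mathfrak c$, we find a $\theta$ for which $\mathbf m(A)=0$ for all $(t,x,u)$.

By Lusin's theorem, $\alpha_\theta$ is continuous on a compact $K'\subset K$ of positive measure. Let $F$ be its graph over $K'$. Then $V\equiv0$.

Finally, fix $a\in U$ and consider the feedback equal to $\alpha_\theta$ on $K'$ and to $a$ elsewhere. Take a weak solution starting from $(t,x)$, with $t\le t_1$. If it spent no time in $K'$, it would solve (2.1) with the constant control $a$. It would then have a positive density, and so would spend positive expected time in $K'$, a contradiction. Hence its occupational measure charges $F$, and $\Lambda(t,x)<0$. $\square$

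## 4 Dynamic programming for the classical value function

### 4.1 The uniformly elliptic case

The dynamic programming principle for $V$ reads

$$V(t_0,x_0)=\inf_{u\in\mathcal U}\mathbb E\Big[\int_{t_0}^{t_1}f(s,X_s,u_s)\,ds+V(t_1,X_{t_1})\Big],\qquad t_0<t_1<T. \tag{4.1}$$

Under (E), for bounded l.s.c. costs, it follows from (2.2) whenever $V=\Lambda$. The next result shows that it can fail for a reason unrelated to measurability.

**Theorem 4.1.** *Assume (E) and (U). There are a separable basis, a time $t_1\in(0,T)$, a bounded l.s.c. running cost vanishing on $[0,t_1]$, a point $x_0$, and a bounded continuous function $\psi\le V(t_1,\cdot)$ such that, with $g=0$,*

$$V(0,x_0)<\inf_{\gamma\in\Theta(0,t_1,x_0)}\int\psi\,d\gamma^2 .$$

*In particular, (4.1) fails, whether its expectation is read as an inner or an outer one.*

*Proof.* Take $t_1$ and $f=-1_F$ from theorem 3.5, applied to the Brownian filtration. Take $\alpha$ from proposition 2.1, and fix $a\in U$.

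The function $\Lambda(t_1,\cdot)$ is continuous and negative. It tends to $0$ at infinity, because $F$ is compact and the coefficients are bounded. Choose $c>0$ such that the open set $O=\{\Lambda(t_1,\cdot)<-c\}$ is nonempty. Then choose $|x_0|$ so large that

$$\int\Lambda(t_1,\cdot)\,d\gamma^2\ge-c/2\quad\text{for all }\gamma\in\Theta(0,t_1,x_0). \tag{4.2}$$

Let $(W,\hat X)$ be a weak solution from $(0,x_0)$ which uses $a$ before $t_1$ and $\alpha$ afterwards. The event $A=\{\hat X_{t_1}\in O\}$ belongs to $\mathcal F^W_{t_1}$ and has probability $p>0$. Let $\mathbb F$ be the usual augmentation of the filtration generated by $W$ and by the process $1_A1_{\{s\ge t_1\}}\hat X_s$. This defines a separable basis.

Consider any control started at $(t_1,y)$. On $A^c$, the filtration $\mathbb F$ has the same trace as $\mathbb F^W$. The control therefore agrees there with a Brownian-adapted control, and contributes zero cost. Under $\mathbb P(\cdot\,|A)$, the increments of $W$ after $t_1$ are Brownian, so the conditional cost is at least $\Lambda(t_1,y)$. Thus

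$$V(t_1,\cdot)\ge\psi:=p\,\Lambda(t_1,\cdot).$$

Starting from $(0,x_0)$, use $\alpha(s,\hat X_s)$ on $A$ after time $t_1$, and $a$ otherwise. This control is admissible, and its trajectory equals $\hat X$ on $A$. Since $f\le0$, inequality (2.3) under $\mathbb P(\cdot\,|A)$ gives

$$V(0,x_0)\le\mathbb E\big[1_A\Lambda(t_1,\hat X_{t_1})\big]\le-cp.$$

By (4.2), the infimum in the statement is at least $-cp/2$. $\square$

We can now answer the question of the introduction for the usual control sets.

**Theorem 4.2.** *Assume (E), and suppose that $U$ has at most countably many connected components. The following are equivalent.*

1. *The set $\sigma(t,x,U)$ is countable for a.e. $(t,x)\in[0,T]\times\mathbb R^N$.*
2. *On every basis, $V=\Lambda$ for all bounded Borel costs.*
3. *On some separable basis, $V=\Lambda$ for all bounded l.s.c. costs.*
4. *On every separable basis, (4.1) holds for all bounded l.s.c. costs.*

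*If these fail, the least weight of a basis on which $V=\Lambda$ for all bounded Borel costs is exactly $\mathfrak c$. If $U$ is connected, condition 1 means that $\sigma$ is uncontrolled.*

*Proof.* A nonempty, countable, connected set of matrices is a point. So condition 1 implies (C), with one $a_j$ in each component of $U$. Theorem 2.2 then gives 2, which implies 3 and, by (2.2), also 4.

If 1 fails, then (U) holds. Theorem 3.5 excludes 3, and theorem 4.1 excludes 4. The statement on the weight follows from theorems 3.5 and 2.2. The last statement follows from the continuity of $\sigma$. $\square$

**Remark 4.3.** If $U$ has uncountably many components, theorems 2.2, 3.5 and 4.1 still apply. We make no claim about the equality $V=\Lambda$ when neither (C) nor (U) holds.

### 4.2 A degenerate convex system

Without ellipticity, the dependence on the basis can be much stronger, even if only the drift is controlled. The construction below is a one-parameter Markovian form of Tsirelson's equation. Writing that equation on the circle is an idea we take from [8], and letting the circle grow out of a point is one we take from [5].

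**Theorem 4.4.** *There are a system (2.1) with $N=5$, $d=1$, $T=1$, constant $\sigma$ and convex sets $b(t,x,U)$, a bounded l.s.c. terminal cost $g$, and a segment $(x_\theta)_{\theta\in[0,1]}$, such that the following hold with $f=0$.*

1. *For every function $\chi:[0,1]\to[0,1]$, there is a basis on which $V(0,x_\theta)=\chi(\theta)$ for all $\theta$.*
2. *On every separable basis, $V(0,x_\theta)=1$ for all but countably many $\theta$.*
3. *$\Lambda(0,x_\theta)=0$ for all $\theta$.*

*In particular, $V(0,\cdot)$ need not be universally measurable.*

*Proof. Step 1: the system.* The state is $(\theta,w,y,z)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R$. The control is $(a,\beta)\in\{a\in\mathbb C:|a|\le3\}\times[0,1]$. Set

$$\varphi=\big||y|-s^2\big|+\big|s^3a-(2s^2+is^{1+\theta/2}\sin w)\,y\big|.$$

In this formula, $s$ and $\theta$ are replaced by their projections onto $[0,1]$, and $y$ by its projection onto the disc of radius $3$. Then $\varphi$ is Lipschitz, convex in $a$, and at most $15$. The dynamics are

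$$d\theta=0,\qquad dw=dW,\qquad dy=a\,ds,\qquad dz=\big((1-\beta)\varphi+15\beta\big)\,ds .$$

The possible velocities of $(y,z)$ form the convex set $\{(a,\dot z):|a|\le3,\ \varphi\le\dot z\le15\}$. Let $g=1_{\{z>0\}}$ and $x_\theta=(\theta,0,0,0)$, and put

$$\Phi_s^\theta=\int_s^1r^{\theta/2-2}\sin W_r\,dr .$$

Starting from $(0,x_\theta)$, a path has $z_1=0$ exactly when $\beta=0$ a.e. and, for some $\zeta$ of modulus one,

$$y_s=s^2\zeta e^{-i\Phi^\theta_s}\quad\text{for all }s\in(0,1]. \tag{4.3}$$

Every path of this form satisfies $|\dot y|\le3$.

*Step 2: orthogonality.* Let $\Phi=\sum_jk_j\Phi^{\theta_j}$ be a finite sum, with distinct $\theta_j\in[0,1]$ and integers $k_j$. Call a bounded complex random variable $\zeta$ *$\Phi$-adapted* if $\zeta e^{-i\Phi_s}$ is $\mathcal F_s$-measurable for all $s>0$. We claim that, on any basis,

$$\mathbb E[\zeta\,|\,W]=0\quad\text{if }\zeta\text{ is }\Phi\text{-adapted and some }k_j\ne0. \tag{4.4}$$

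For $Y\in L^2(\sigma(W))$, we have

$$|\mathbb E[\zeta Y]|\le\|\zeta\|_\infty\,\mathbb E\big|\mathbb E[Ye^{i\Phi_s}|\mathcal F_s]\big|.$$

It suffices to show that the right side tends to $0$ as $s\downarrow0$.

Put $q(r)=\sum_jk_jr^{\theta_j/2-2}$ and $\bar q(r)=\int_r^1q$. The integral $\int_0^1q(r)(\sin W_r-W_r)\,dr$ converges absolutely a.s., since $\mathbb E|W_r|^3=Cr^{3/2}$. Absorbing the corresponding phase factor into $Y$, we may replace $\Phi_s$ by

$$\int_s^1q(r)W_r\,dr=\bar q(s)W_s+\int_s^1\bar q\,dW .$$

By density, we may take $Y=\exp(i\int_0^1\phi\,dW)$ with $\phi\in L^2(0,1)$ real. The conditional expectation then has modulus $\exp(-\frac12\int_s^1(\phi+\bar q)^2)$. Near $0$, $\bar q(r)$ is equivalent to a nonzero multiple of $r^{\theta_*/2-1}$, where $\theta_*\le1$ is the least $\theta_j$ with $k_j\ne0$. So $\bar q\notin L^2(0,1)$, and (4.4) follows.

Given a control from $(0,x_\theta)$, define

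$$\zeta=\lim_{n}n^2y_{1/n}\,e^{i\Phi^\theta_{1/n}}$$

when the limit exists and has modulus one, and $\zeta=0$ otherwise. This variable is $\Phi^\theta$-adapted. By (4.3),

$$\{z_1=0\}\subset\{\zeta\ne0\}. \tag{4.5}$$

By (4.4), variables obtained in this way for different $\theta$ are orthogonal. On a separable basis, only countably many $\theta$ can therefore give a nonzero variable. This proves assertion 2.

*Step 3: prescribing $V$.* On a product space, take independent $W$, $\upsilon$ and $(\zeta_\theta)_{\theta\in[0,1]}$, with $\upsilon$ uniform on $[0,1]$ and each $\zeta_\theta$ uniform on the unit circle. Put $Z_s^\theta=\zeta_\theta e^{-i\Phi_s^\theta}$ for $s>0$. Let $\mathbb G$ be the usual augmentation of the filtration generated by $\upsilon$, $W$ and all the $Z^\theta$.

For fixed $s$, rotation invariance shows that the family $(Z_s^\theta)_\theta$ is independent of $(\upsilon,W)$. The earlier values of $Z^\theta$ are functions of $Z_s^\theta$ and $W|_{[0,s]}$. Hence $W$ is a $\mathbb G$-Brownian motion.

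Our basis uses the smaller augmented filtration $\mathbb F$ generated by $\upsilon$, $W$ and the processes $1_{\{\upsilon\ge\chi(\theta)\}}Z^\theta$. On $\{\upsilon\ge\chi(\theta)\}$, the controller can follow $y_s=s^2Z_s^\theta$ with $\beta=0$. Thus $V(0,x_\theta)\le\chi(\theta)$.

Conversely, take any $\mathbb F$-admissible control from $(0,x_\theta)$, with associated variable $\zeta$. The variable $\zeta'=\zeta1_{\{\upsilon<\chi(\theta)\}}$ is measurable for the completion of

$$\mathcal H=\sigma(\upsilon,W,\zeta_{\theta'}:\theta'\ne\theta).$$

Let $M=\psi(\upsilon)\prod_j\zeta_{\theta_j}^{k_j}$ be a finite product, with $\psi$ bounded Borel and all $\theta_j\ne\theta$. In the filtration $\mathbb G$, the variable $\zeta'\overline M$ is $(\Phi^\theta-\sum_jk_j\Phi^{\theta_j})$-adapted. By (4.4), $\zeta'$ is orthogonal to $MY$ for every $Y\in L^2(\sigma(W))$. These products are total in $L^2(\mathcal H)$, so $\zeta'=0$.

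By (4.5), $z_1>0$ a.s. on $\{\upsilon<\chi(\theta)\}$. Hence $V(0,x_\theta)\ge\chi(\theta)$, which proves assertion 1. Assertion 3 follows by taking $\chi=0$, since $0\le\Lambda\le V$ on every basis. $\square$
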